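# Minimal work for crossing a high barrier with a linear bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical studies have found that the work-minimizing protocol for reversing the linear bias on a double well can be non-monotonic in time. Here we determine how much such protocols can save. We consider a one-dimensional overdamped particle in a symmetric polynomial double well with a single concave region, driven between opposite biases that each leave only one well. We obtain the minimal work over all open-loop protocols, to leading order as the energy scale $E_0\to\infty$. For the quartic well, the minimum is $(\pi^2/6+o(1))E_0/\ln E_0$ for every duration with $\ln E_0\ll E_0t_f\le e^{cE_0}$, where $c<1/4$ is fixed. Extra time therefore brings no leading-order benefit over an exponentially wide range. In contrast, monotonic protocols of subexponential duration cost at least $(3/4-o(1))E_0$. We also determine the crossovers at both ends of this plateau. On the plateau, every asymptotically optimal protocol carries the distribution through the concave region in one sweep, which for the quartic well is half a period of a sine wave.

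## I. Introduction

A basic problem of stochastic thermodynamics is to change a potential in finite time with the least work [1,2]. When the whole potential can be controlled, optimal transport solves the overdamped problem, and the dissipation decays as the inverse duration [3]. Less is known when only a few parameters can be controlled. There are exact solutions for harmonic traps [2], expansions for slow [4] and fast [5,6] driving, general bounds derived from constraints on the protocol [7], and numerical methods [8,9].

Zhong and DeWeese [9] used Pontryagin's principle to compute optimal protocols for the potential $E_0[(x^2-1)^2/4-\lambda x]$, with $\lambda$ driven from $-1$ to $1$. They found that the optimal bias can be non-monotonic, and they attributed this to the mean position moving at nearly constant velocity, as it does under full control. Their later geodesic-counterdiabatic approximation reproduces the non-monotonicity [10].

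This raises a question: how much work can non-monotonicity save when the barrier is high? Without noise it could save essentially all of it, because a decreasing bias can guide the particle arbitrarily slowly along the unstable branch of equilibria. With noise, a packet on that branch breaks up after a time logarithmic in the noise strength [11].

The closest earlier work on this effect is by Herrmann, Niethammer and Velázquez, who studied the same Fokker-Planck equation with a prescribed mean. Using formal asymptotics, they identified a logarithmic threshold between the passage of an intact peak and its splitting [12]. They treated slower, thermally activated driving rigorously [13]. These works do not optimize the driving. A lower bound on the work has to cover every strategy, including splitting the packet, making many attempts, and waiting exponentially long for thermal activation [14].

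In this work we prove such a bound and match it with explicit protocols. For the symmetric double wells $E_0V$ specified in Sec. II, the minimal work as $E_0\to\infty$ is

$$
W^*=\left[2\left(\int_{V''<0}\sqrt{-V''}\,dx\right)^2+o(1)\right]\frac{E_0}{\ln E_0}, \tag{1}
$$

whenever $\ln E_0\ll E_0t_f\le e^{cE_0}$ for a fixed $c$ below the barrier height of $V$.

We first bound the cost of one crossing, and then extend the bound to exponentially long protocols. Next we construct matching protocols and obtain the crossovers at both ends of the range of Eq. (1). Finally, we specialize to the quartic well. Three proofs are given in the Supplementary Material (SM).

## II. Single-crossing derivation

Let $V$ be an even polynomial with positive leading coefficient, such that $V''$ has exactly two real zeros $\pm x_s$, both simple. We place the minima at $\pm1$ with $V(\pm1)=0$, and write

$$
h=V(0),\quad \kappa=-V'',\quad \kappa_+=\max(\kappa,0),\quad \lambda_s=V'(-x_s),\quad A=\int_{-x_s}^{x_s}\sqrt\kappa\,dx .
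$$

The particle moves in $E_0[V(x)-\lambda x]$, with $k_BT=D=1$. It starts in equilibrium at $\lambda_i=-\lambda_f$, where $\lambda_f>\lambda_s$. The initial and final potentials then have single minima, at $-x_f$ and $x_f$.

A protocol is any deterministic, piecewise $C^1$ function going from $\lambda_i$ to $\lambda_f$ in time $t_f$. Jumps and arbitrary amplitudes are allowed. By symmetry $\Delta F=0$, so the mean work $W$ equals the excess work.

Set $\varepsilon=1/E_0$, $\ell=\ln E_0$, $w=W/E_0$, and rescale time so that the duration is $T=E_0t_f$. Then

$$
dX=f\,dt+\sqrt{2\varepsilon}\,dB,\qquad f=\lambda(t)-V'(X),\qquad w=-\int\mu\,d\lambda, \tag{2}
$$

where $\mu(t)=\langle x\rangle$ and the integral includes jumps. We extend $\lambda$ by its end values to all times.

We seek the infimum $w^*$ of $w$ as $\varepsilon\to0$ with

$$
T/\ell\to\theta\in(0,\infty],\qquad \ell\,(h-\varepsilon\ln T)\to b\in[-\infty,\infty]. \tag{3}
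$$

The parameter $b$ measures how far the duration falls short of the Kramers time $e^{h/\varepsilon}$. Throughout, $c$ and $C$ denote positive constants independent of $\varepsilon$, and $\varepsilon$ is taken small. In proving lower bounds we may assume $w=O(1/\ell)$.

### A. Dissipation and moments

Let $\rho$ be the density of $X$, let $v=f-\varepsilon\partial_x\ln\rho$ be the current velocity, and let $\sigma=\langle v^2\rangle$. For a time interval $K=[t_0,t_1]$, put $\Sigma_K=\int_K\sigma\,dt$. We use two standard identities for entropy production [1]:

$$
w=\Sigma_{[0,t]}+\varepsilon D_{\rm KL}(\rho_t\|\rho_{{\rm eq},f})\quad(t\ge T),\qquad
\Sigma_K=\varepsilon D_{\rm KL}(P_K\|\tilde P_K). \tag{4}
$$

Here $P_K$ is the law of the path on $K$. The law $\tilde P_K$ is obtained by starting from $\rho_{t_1}$, running the protocol $\lambda(t_0+t_1-t)$, and reading the resulting path backwards.

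We also use the entropy inequality: for any event $E$ and any $\alpha>0$,

$$
\alpha P(E)\le D_{\rm KL}(P\|\tilde P)+e^{\alpha}\tilde P(E). \tag{5}
$$

Taking $\alpha=c/\varepsilon$ in Eq. (5) and using the first identity in Eq. (4) shows that $X_t\to x_f$ in probability, uniformly in $t\ge T$.

All centered moments of $\rho$ are bounded, uniformly in time, in $\varepsilon$ and in the protocol. To see this, let $Z$ be the difference of two independent copies of $X$. The bias cancels from its equation, and

$$(V'(x)-V'(x'))(x-x')\ge(x-x')^2-C.$$

Hence $\frac{d}{dt}\mathbb EZ^{2n}\le-2n\,\mathbb EZ^{2n}+C_n\mathbb EZ^{2n-2}$, and induction on $n$ gives the claim.

Write $m=\langle V'\rangle$. Since $V'$ is a polynomial, a bound on $|m|$ now implies a bound on $|\mu|$, and hence on every moment. The continuity equation gives

$$
\lambda=m+\dot\mu,\qquad |\dot\mu|\le\sqrt\sigma,\qquad |\dot m|\le\sqrt{\langle\kappa^2\rangle\,\sigma}. \tag{6}
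$$

### B. Amplification of noise

For every starting point, every protocol and every $t>0$,

$$
\mathbb E\left[\exp\left(\int_0^t\kappa(X)\,dt'\right)\mathbf 1_{|X_t|\le x_s}\right]\le C\varepsilon^{-1/2}. \tag{7}
$$

For $t\le1$ this holds because $\kappa$ is bounded above. For $t>1$ we differentiate along one Gaussian direction, as in Malliavin calculus. Write $B_{t'}=\xi\min(t',1)+B^\perp_{t'}$, where $\xi=B_1$ is independent of $B^\perp$. At fixed $B^\perp$,

$$
\partial_\xi X_t=\sqrt{2\varepsilon}\int_0^1e^{\int_r^t\kappa(X)dt'}dr\ \ge\ c\sqrt\varepsilon\,e^{\int_0^t\kappa(X)dt'}.
$$

Thus $X_t$ is increasing in $\xi$, so $\int\partial_\xi X_t\,\mathbf 1_{|X_t|\le x_s}\,d\xi\le2x_s$. Since $\xi$ has a bounded density, Eq. (7) follows.

### C. Cost of an attempt

Put $\delta=\ell^{-1/2}$ and $a=x_s-2\delta$, so that $\kappa\ge c\delta$ for $|x|\le a+\delta$.

An *attempt* begins when $X=-a+\delta$ and ends when $X$ leaves $(-a,a)$. It is *successful* if it ends at $a$. It is *regular* if both of the following hold:

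- the integral of $\kappa(X)$ over the attempt is at most $(\frac12+\delta)\ell$;
- the increment of $\sqrt{2\varepsilon}B$ stays within $\pm\varepsilon^{1/3}$ for a time $\ell^2$ after the attempt begins.

A regular attempt lasts at most $C\ell^{3/2}<\ell^2$.

If the first condition fails, then at some integer time $n\le\ell^2$ after the start, $|X|\le a$ and the integral exceeds $(\frac12+\delta)\ell-C$. By Eq. (7), this has probability at most $C\ell^2e^{-\sqrt\ell}$. Doob's inequality handles the second condition. So, given the past, an attempt is irregular with probability at most $\ell^{-10}$.

On a regular attempt, define $y$ by $\dot y=f$ with $y=X$ at the start, and let $q=\int f^2dt$ over the attempt. Since $|y-X|\le\varepsilon^{1/3}$,

$$
\int\kappa_+(y)\,dt\le\left(\tfrac12+o(1)\right)\ell. \tag{8}
$$

The path $y$ moves at least $\delta/2$. If the attempt is successful, then also $\int\sqrt{\kappa_+(y)}\,\dot y\,dt=A-o(1)$. The Cauchy-Schwarz inequality therefore gives

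$$
q\ge\frac1{4\ell^3}\quad\text{(regular)},\qquad q\ge\frac{2A^2-o(1)}{\ell}\quad\text{(regular and successful)}. \tag{9}
$$

### D. From force to dissipation

For a test function $\psi$, the inequality $v^2\ge2v\psi-\psi^2$ and an integration by parts give $\sigma\ge\langle2f\psi+2\varepsilon\psi'-\psi^2\rangle$. Taking $\psi=\omega f$ with $0\le\omega\le1$ yields

$$
\sigma\ge\langle\omega f^2+2\varepsilon\omega'f+2\varepsilon\omega\kappa\rangle .
$$

With $\omega=1$, we get

$$
\langle f^2\rangle\le\sigma+C\varepsilon\qquad\text{when }\mu\text{ is bounded}. \tag{10}
$$

Long protocols require a smaller error. Let $\omega=1$ for $|x|\le a$ and $\omega=0$ for $|x|\ge a+\delta$. In between, let $\omega=d^{40}$ with $d=(a+\delta-|x|)/\delta$. In this transition zone, completing the square bounds the integrand below by

$$
2\varepsilon\kappa\omega-\varepsilon^2\omega'^2/\omega\ \ge\ \varepsilon d^{38}\left(c\delta d^2-C\varepsilon/\delta^2\right).
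$$

The right side is negative only where $d^2\le C\varepsilon/\delta^3$, and there it is at least $-C\varepsilon^{21}\delta^{-59}$. Consequently, with no restriction on $\mu$,

$$
\langle\mathbf 1_{|x|\le a}f^2\rangle\le\sigma+\varepsilon^{20}. \tag{11}
$$

## III. Long-duration derivation

Even the error in Eq. (11) becomes large when integrated over an exponentially long time. This reflects the possibility of thermally activated crossings. To treat them separately, we divide time into blocks according to how much is dissipated in each.

In this section we assume $b>0$, fix $b'\in(0,b)$, and set $\nu=b'/\ell$.

### A. Crossing against the bias

Cut time into *windows* of length $L=\varepsilon^{-3}$. A *block* consists of $M=\lceil1/\varepsilon\rceil$ consecutive windows, so its length is $\Lambda\le2\varepsilon^{-4}$.

Let $\nu_0=O(1/\ell)$ have either sign. We say that a protocol is *below $\nu_0$* on an interval if it can be written there as $\lambda=m_0+\dot g$, with $m_0\le\nu_0+\varepsilon$ and $|g|\le\varepsilon$.

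Suppose this holds on an interval made of at most $M$ windows. Section SM.1 proves two bounds, valid for any initial distribution:

$$
P\big(X\le-a\text{ at some time, and }X\ge a\text{ later}\big)\le e^{-c_0/\varepsilon}, \tag{12}
$$

$$
P\big(X<a\text{ throughout some window, and }X\ge a\text{ later}\big)\le R(\nu_0). \tag{13}
$$

All times here lie in the interval, and

$$c_0=\tfrac12[h-V(x_s)],\qquad R(\nu_0)=\exp\left[-(h-\nu_0-\ell^{-5/4})/\varepsilon\right].$$

Mirror versions follow by replacing $(X,\lambda)$ with $(-X,-\lambda)$.

### B. Locating the transition

Call a window *left*, *right* or *mixed* according to whether $X$ visits only the first, only the second, or both of the sets $(-\infty,-a]$ and $[a,\infty)$.

Consider the windows from $[-L,0]$ through the first window that begins after $T$. There are at most $T+3$ of them. By Eq. (7), each has probability at most $C\varepsilon^{-1/2}e^{-c\delta L}$ of visiting neither set. Since $T\le e^{h/\varepsilon}$, with probability $1-o(1)$ every one of them is left, right or mixed. By Eq. (12) and its mirror, with probability $1-o(1)$ the first is left and the last is right.

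Fix an even integer $k\ge4h/c_0$. We say that a *transition* occurs at window $j$ if that window is left and, among the next $k$ windows, either one is right or all are mixed. With probability $1-o(1)$ a transition occurs: take the last left window before the first right one.

There are $M$ ways to partition the windows into blocks. For a given $j$, at most $k+1$ of them separate the windows $j,\dots,j+k+1$. Averaging over the partitions, we can fix one for which

$$
\sum_Kp_K\ge1-o(1),\qquad\sum_K\Sigma_K\le w. \tag{14}
$$

Here $p_K$ is the probability of a transition at some $j$ with windows $j,\dots,j+k+1$ inside block $K$. The sums run over the at most $T+3$ blocks that meet the windows considered above.

Call $K$ *active* if $\Sigma_K>\varepsilon^{12}$, and *quiet* otherwise.

### C. Active blocks

Let $Q_K=\int_K\mathbf 1_{|X|\le a}f^2dt$. By Eq. (11),

$$\mathbb EQ_K\le\Sigma_K+\Lambda\varepsilon^{20}\le(1+2\varepsilon^4)\Sigma_K.$$

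Start an attempt at the first visit to $-a+\delta$ in $K$, and a new one at the first such visit after each attempt ends. Count only attempts that begin at least $\ell^2$ before the end of $K$. Any transition counted by $p_K$ produces a successful attempt of this kind.

Let $N_K$ be the number of regular successful attempts. By the strong Markov property, the expected number of irregular attempts is at most $2\ell^{-10}$ times the expected number of regular ones. By Eq. (9), it is therefore at most $8\ell^{-7}\mathbb EQ_K$. Using also the second bound in Eq. (9), we obtain

$$
p_K\le\mathbb EN_K+9\ell^{-7}\Sigma_K,\qquad
(2A^2-o(1))\,\mathbb EN_K\le\ell\,\mathbb EQ_K\le(1+o(1))\,\ell\,\Sigma_K . \tag{15}
$$

The $o(1)$ terms are uniform in $K$.

### D. Quiet blocks

On a quiet block, Eq. (6) shows that $\mu$ varies by at most $\sqrt{\Lambda\Sigma_K}\le2\varepsilon^4$. If $m=\nu$ at some time in the block, then all moments are bounded throughout it, and $m$ varies by at most $C\varepsilon^4$. Since $m$ is continuous, one of the following two cases holds.

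*Case 1: $m\le\nu+\varepsilon$ throughout $K$.* The protocol is below $\nu$, and Eq. (13) gives $p_K\le R(\nu)$.

*Case 2: $m\ge\nu$ throughout $K$.* Both $-\lambda$ and its time reversal are below $-\nu$.

Two consecutive mixed windows contain a passage from $a$ to $-a$. By the mirror of Eq. (12) and the Markov property, the probability of $k$ consecutive mixed windows in $K$ is at most $Me^{-kc_0/(2\varepsilon)}\le R(\nu)$.

Any other transition belongs to the event $E$ that a left window precedes a right window in $K$. Read backwards, such a path stays above $-a$ for a whole window and later reaches $-a$. The mirror of Eq. (13) gives $\tilde P_K(E)\le R(-\nu)$. Now apply Eqs. (4) and (5) with $\alpha=2\nu/\varepsilon$. Since $e^{2\nu/\varepsilon}R(-\nu)=R(\nu)$,

$$2\nu P_K(E)\le\Sigma_K+\varepsilon R(\nu).$$

In both cases, therefore,

$$
p_K\le\frac{\ell\,\Sigma_K}{2b'}+2R(\nu). \tag{16}
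$$

### E. The lower bound

Because $b'<b$, we have $(T+3)R(\nu)\to0$. Let $N$, $Q$ and $\Sigma_{\rm act}$ be the sums of $N_K$, $Q_K$ and $\Sigma_K$ over active blocks, and let $\Sigma_{\rm qui}$ be the dissipation in quiet blocks. Equations (14)–(16) give

$$
1-o(1)\le\mathbb EN+\frac{\ell\,\Sigma_{\rm qui}}{2b'},\qquad
(2A^2-o(1))\,\mathbb EN\le\ell\,\mathbb EQ\le(1+o(1))\,\ell\,\Sigma_{\rm act}. \tag{17}
$$

Using $\Sigma_{\rm act}+\Sigma_{\rm qui}\le w$ and letting $b'\uparrow b$, we conclude that

$$
\liminf\ell w^*\ge\min\{2A^2,2b\}. \tag{18}
$$

## IV. Explicit protocols and the minimal work

### A. Guiding the packet

Let $y(t)$ be a smooth deterministic path in $[-x_f,x_f]$ of duration at most $\ell^2$. Assume that $\int\kappa_+(y)\,dt\le(\frac12-\eta)\ell$ for a fixed $\eta\in(0,\frac12)$. Apply the protocol

$$
\lambda=V'(y)+\dot y, \tag{19}
$$

and suppose that initially $|X-y|\le\ell\sqrt\varepsilon$ with probability $1-O(\varepsilon^c)$.

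Stop the process when $|X-y|$ reaches $\varepsilon^{\eta/2}$, and put $\zeta=\kappa_+(y)+C\varepsilon^{\eta/2}$. By Itô's formula,

$$e^{-2\int_0^t\zeta\,dt'}(X-y)^2-2\varepsilon t$$

is a supermartingale up to that time. At the stopping time its first term is at least $c\varepsilon^{1-\eta}$. Given a good initial condition, stopping therefore has probability at most $C\ell^2\varepsilon^\eta$. Since the variance is bounded, $|\mu-y|=O(\varepsilon^c)$ throughout, with a smaller $c$.

Include in the protocol the jumps from and to $\lambda=V'(y)$ at its two ends. If the total variation of $\lambda$ is bounded, as it will be below, integration by parts in Eq. (2) gives the work

$$
\big[V(y)-yV'(y)\big]_{\rm start}^{\rm end}+\int\dot y^2dt+O(\varepsilon^c). \tag{20}
$$

For a path from $-x_f$ to $x_f$ the bracket vanishes. Writing $\dot y=u(y)/\ell$ leads us to define

$$
\Phi(\theta)=\inf\left\{\int u\,dx\ :\ \int\frac{dx}{u}\le\theta,\quad\int\frac{\kappa_+}{u}\,dx\le\frac12\right\}, \tag{21}
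$$

where $u$ ranges over positive continuous functions on $[-x_f,x_f]$.

Given an admissible $u$, replace it by a slightly larger smooth function, so that both constraints are strict. Run the protocol (19), and then hold $\lambda=\lambda_f$ for the remaining time. Equation (20) gives

$$
\limsup\ell w^*\le\Phi(\theta). \tag{22}
$$

The Cauchy-Schwarz inequality gives $\Phi\ge2A^2$. The choice $u=2A\sqrt{r+\kappa_+}$ with $r\downarrow0$ shows that $\Phi(\theta)\to\Phi(\infty)=2A^2$ as $\theta\to\infty$.

### B. Waiting for activation

Suppose $b<\infty$, and now take $\nu=b'/\ell$ with $b'>\max(b,0)$. Let $x_\pm$ be the minima of $U=V-\nu x$. Use three stages:

1. Guide the packet from $-x_f$ to $x_-$ at constant speed in time $\ell^2$.
2. Hold $\lambda=\nu$ for time $T-2\ell^2$.
3. Guide the packet from $x_+$ to $x_f$ at constant speed in time $\ell^2$.

We must check that the packet is near $x_+$ when the third stage begins. From $x\in[-2,x_+]$, the mean time to reach $x_+$ during the hold is

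$$
\frac1\varepsilon\int_x^{x_+}dx'\int_{-\infty}^{x'}dx''\,e^{[U(x')-U(x'')]/\varepsilon}\le\frac C\varepsilon\,e^{[h-\nu+O(\nu^2)]/\varepsilon}\le Te^{-c/(\varepsilon\ell)} .
$$

So $X$ reaches $x_+$ during the hold with probability $1-O(\varepsilon^c)$.

Let $\pi$ be the equilibrium distribution at bias $\nu$. Solutions driven by the same noise preserve their order, so stationarity of $\pi$ gives, for every $t$,

$$
P_{x_+}\big(X_t<x_+-\ell\sqrt\varepsilon\big)\le\frac{\pi(x<x_+-\ell\sqrt\varepsilon)}{\pi(x\le x_+)}=O(\varepsilon).
$$

The same argument bounds the other tail. Equation (20) thus applies to both guided stages. Their total work is $U(x_-)-U(x_+)+O(\ell^{-2})=2\nu+O(\ell^{-2})$. Hence

$$
\limsup\ell w^*\le2\max(b,0). \tag{23}
$$

### C. Logarithmic durations

It remains to match Eq. (22) when $\theta<\infty$. Put $\theta_c=x_f/(2\lambda_s)$. We first find an admissible profile of the form

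$$
u_\theta=\sqrt{\alpha+\gamma\kappa_+},\qquad\int u_\theta\,dx=\alpha\theta+\frac\gamma2,\qquad\alpha>0,\ \gamma\ge0. \tag{24}
$$

For $\theta\le\theta_c$, take $\gamma=0$ and $u_\theta=2x_f/\theta$. This is admissible because $\int\kappa_+dx=2\lambda_s$.

For $\theta>\theta_c$, consider $u\propto\sqrt{r+\kappa_+}$. The ratio of the two constraint integrals in Eq. (21) is continuous in $r$. It tends to $2\theta_c$ as $r\to\infty$ and to infinity as $r\to0$. We can therefore choose $r$ and the prefactor to make both constraints equalities, which gives Eq. (24).

Now take any protocol with $w=O(1/\ell)$. By Eq. (6), $\mu$ is bounded on $[0,T]$. Equation (10) then gives $\mathbb E\int_0^Tf^2dt\le w+O(\varepsilon\ell)$.

Let $y=X_0+\int_0^tf\,dt'$. With probability $1-o(1)$, we have $|y-X|\le\varepsilon^{1/3}$ on $[0,T]$, and $y$ runs from $-x_f+o(1)$ to $x_f+o(1)$. Let $J$ be an interval on which $X$ passes from $-x_s$ to $x_s$ while remaining between them. Applying Eq. (7) between all pairs of integer times shows that Eq. (8) holds on $J$ with probability $1-o(1)$.

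Set $G=u_\theta(y)$ on $J$ and $G=\sqrt\alpha$ elsewhere. Integrating $\ell\dot y^2\ge2G\dot y-G^2/\ell$ gives, on these events,

$$
\ell\int_0^Tf^2dt\ge2\int u_\theta\,dx-\alpha\theta-\frac\gamma2-o(1)=\int u_\theta\,dx-o(1).
$$

Thus $\liminf\ell w^*\ge\int u_\theta\,dx\ge\Phi(\theta)$. Together with Eqs. (18), (22) and (23), this proves our main result.

**Theorem 1.** *For the potentials and protocols of Sec. II, in the limit (3),*

$$
\frac{\ln E_0}{E_0}\,W^*\ \longrightarrow\ \min\{\Phi(\theta),\,2\max(b,0)\}.
$$

*Here $\Phi(\theta)=4x_f^2/\theta$ for $\theta\le\theta_c$, $\Phi(\theta)=\int u_\theta\,dx$ for $\theta_c<\theta<\infty$, and $\Phi(\infty)=2A^2$.*

Under full control, the optimal transport formula [3,10] gives a minimal rescaled work of $(4x_f^2+o(1))/T$. For $\theta>\theta_c$ the profile $u_\theta$ is not constant, so $\Phi(\theta)>4x_f^2/\theta$. A linear bias therefore matches full control to leading order when $\theta\le\theta_c$, and fails to do so for every larger finite $\theta$.

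### D. Form of the optimal protocols

Near equality in Eq. (17) determines the crossing. Let $x_*(s)$ solve

$$
\frac{dx_*}{ds}=2A\sqrt{\kappa(x_*)},\qquad x_*(0)=0, \tag{25}
$$

and let $\pm s_*$ be the times at which it reaches $\pm x_s$. The next two statements are proved in SM.2 and SM.3, under the assumptions of Sec. II on $V$ and $\lambda_f$.

**Theorem 2.** *Let $\theta=\infty$ and $b>A^2$, and take any protocols with $\ell w\to2A^2$. There are deterministic times $t_*$ such that, for every $s_1\in(0,s_*)$:*

- *$X(t_*+\ell s)\to x_*(s)$ uniformly on $[-s_1,s_1]$, in probability;*
- *$\mu(t_*+\ell s)\to x_*(s)$ uniformly on $[-s_1,s_1]$;*
- *$\lambda(t_*+\ell s)\to V'(x_*(s))$ in $L^2(-s_1,s_1)$.*

The limiting bias decreases from $\lambda_s$ to $-\lambda_s$ while the particle advances. Without a decrease, the work stays of order $E_0$ at subexponential durations.

**Theorem 3.** *If $\ln(1+T)=o(E_0)$, then nondecreasing protocols satisfy*

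$$
\liminf\frac W{E_0}\ge\int_0^{\lambda_s}[x_+(\lambda)-x_-(\lambda)]\,d\lambda,
$$

*where $x_\pm(\lambda)$ are the two minima of $V-\lambda x$.*

The right side is the familiar hysteresis loss. We include this bound for comparison with Theorem 1.

## V. Analytic example

Take $V=(x^2-1)^2/4$ and $\lambda_f=1$, as in Ref. [9]. Then

$$\kappa=1-3x^2,\qquad h=\frac14,\qquad \lambda_s=\frac{2}{3\sqrt3},\qquad A=\frac{\pi}{2\sqrt3},$$

with $x_f\approx1.3247$ and $\theta_c\approx1.72$. Theorem 1 gives four regimes.

| Duration | Limit of $W^*\ln E_0/E_0$ | Strategy attaining it |
|---|---|---|
| $0<\theta\le\theta_c$ | $4x_f^2/\theta$ | constant velocity |
| $\theta_c<\theta<\infty$ | $\int u_\theta\,dx$ | faster motion over the barrier |
| $\theta=\infty$, $b\ge\pi^2/12$ | $\pi^2/6$ | one short sweep |
| $0<b<\pi^2/12$ | $2b$ | thermal activation |

On the plateau, with $b>\pi^2/12$, Eq. (25) gives

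$$
x_*(s)=\frac{\sin\pi s}{\sqrt3},\qquad V'(x_*(s))=\frac{\sin^3\pi s-3\sin\pi s}{3\sqrt3},\qquad|s|<\frac12 .
$$

In the original units this limiting sweep lasts $\ln E_0/E_0$, a vanishing fraction of the available time. Its velocity, plotted against position, is the arch $\pi\sqrt{1/3-x^2}$.

The constant-velocity picture of Ref. [9] thus gives the correct leading-order work up to $\theta_c$, but fails on the plateau. The non-monotonic example reported there, $E_0=16$ and $t_f=0.2$, has $T/\ell\approx1.15<\theta_c$.

The integral in Theorem 3 equals $3/4$. On the subexponential part of the plateau, every monotonic protocol therefore costs at least

$$\left(\frac{9}{2\pi^2}-o(1)\right)\ln E_0$$

times the minimum. This applies to the naive, fast and slow protocols compared in Ref. [9].

## VI. Discussion

A uniform force can move a packet, but it cannot stop the packet from spreading in a concave potential. By Eq. (7), the packet tolerates an amplification of only about $\sqrt{E_0}$ before it breaks up. This limits how slowly it can be guided over the barrier, and so sets a minimal friction loss. Section III shows that no open-loop strategy avoids this loss until the duration is within a factor $e^{(A^2+o(1))E_0/\ln E_0}$ of the Kramers time.

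Our results give the leading order only. We have not determined the corrections, and we do not claim quantitative accuracy at values such as $E_0=16$. Feedback, or a second control parameter that changes the curvature [15], falls outside our assumptions. It would be interesting to find what replaces $A$ in several dimensions, where the route across the barrier can also be chosen, and for underdamped dynamics.

## Supplementary Material

### SM.1. Crossing against the bias

Here we prove Eqs. (12) and (13). Let $Y=X-g$. While $|Y|\le1$, its drift is at most $-U'(Y)$, where $U(x)=V(x)-(\nu_0+C\varepsilon)x$.

Put $z=-1+\ell^{-2/3}$. We use the standard mean-passage-time function

$$
\phi(x)=\frac1\varepsilon\int_z^xdx'\int_z^{x'}dx''\,e^{[U(x')-U(x'')]/\varepsilon}\quad(x\ge z),\qquad\phi(x)=0\quad(x\le z). \tag{S1}
$$

It is $C^1$ and nondecreasing, and it satisfies $\varepsilon\phi''-U'\phi'=1$ for $x>z$. Hence $\phi(Y_t)-t$ is a supermartingale until $X$ reaches $a$. From any stopping time at which $X<a$ and $Y=x$, the probability of reaching $a$ within the interval is therefore at most

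$$
\frac{\phi(x)+\Lambda}{\phi(a-\varepsilon)}. \tag{S2}
$$

Restricting Eq. (S1) to $x'\in[0,\varepsilon]$ and $x''\in[z,z+\varepsilon]$ gives

$$
\phi(a-\varepsilon)\ge c\varepsilon\,e^{[U(0)-U(z)]/\varepsilon},\qquad U(0)-U(z)=h-\nu_0+O(\ell^{-4/3}).
$$

For $x\le-a+\varepsilon$, we have $\phi(x)\le C\varepsilon^{-1}e^{[V(x_s)+o(1)]/\varepsilon}$. Applying Eq. (S2) at the first time that $X\le-a$ proves Eq. (12).

For Eq. (13), we first show that from any state and at any time, with probability at least $c$, either $X\ge a$ or $Y\le z$ occurs within time $2/\varepsilon$. By Eq. (7), $X$ is outside $(-a,a)$ at some moment within time $\ell^2$ with probability at least $1/2$. Suppose that at this moment $X\le-a$ and $Y>z$.

On $[z,-x_s/2]$ we have $V'\ge c\ell^{-2/3}$, so the drift of $Y$ is negative there. With a probability independent of $\varepsilon$, the increment of $\sqrt{2\varepsilon}B$ reaches $-1$ before $x_s/3$, and does so within time $1/\varepsilon$. On that event $Y$ reaches $z$, which proves the claim.

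By iteration, the probability that $X<a$ and $Y>z$ throughout a given window is at most $e^{-c/\varepsilon^2}$. If instead $Y\le z$ at some time in the window, apply Eq. (S2) at the first such time, where $\phi=0$. Summing over windows bounds the probability in Eq. (13) by

$$
M\left[e^{-c/\varepsilon^2}+\frac{\Lambda}{\phi(a-\varepsilon)}\right]\le R(\nu_0).
$$

### SM.2. Form of the optimal crossing

Here we prove Theorem 2. Choose $b'\in(A^2,b)$ in Sec. III. Since $\ell(\Sigma_{\rm act}+\Sigma_{\rm qui})\le2A^2+o(1)$, Eq. (17) forces

$$
\ell\,\Sigma_{\rm qui}\to0,\qquad\mathbb EN\to1,\qquad\ell\,\mathbb EQ\to2A^2,\qquad\ell\,\Sigma_{\rm act}\to2A^2. \tag{S3}
$$

*The protocol.* By Eq. (S3), some realization contains a regular successful attempt, inside an active block, with $\ell q\le2A^2+o(1)$. Fix one such attempt, and let $t_*$ be a time at which its path $y$ vanishes. In the variable $s=(t-t_*)/\ell$, Eq. (8) gives

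$$
\int\left(\frac{dy}{ds}-2A\sqrt{\kappa_+(y)}\right)^2ds\le2A^2-4A^2+2A^2+o(1)=o(1),
$$

where the integral is over the attempt.

The function $\sqrt\kappa$ is Lipschitz on compact subsets of $(-x_s,x_s)$. Gronwall's inequality therefore shows that the attempt covers $J=[t_*-\ell s_1,t_*+\ell s_1]$, and that $y\to x_*$ uniformly there. Along this realization, $\lambda=V'(X)+f$ and $\int f^2ds\le q/\ell\to0$. Since $\lambda$ is deterministic, this proves the claim about the protocol.

*The trajectories.* By Eq. (6), the average of $m$ over $J$ is bounded, and $\mu$ varies by $O(1)$ on $J$. So $\mu$ is bounded on $J$, and Eq. (10) applies.

By Eq. (S3), the integral of $\sigma-\langle\mathbf 1_{|x|\le a}f^2\rangle$ over the active blocks is $o(1/\ell)$. By Eq. (11), its negative part integrates to at most $2\varepsilon^4\Sigma_{\rm act}$. Its integral over $J$ is thus also $o(1/\ell)$. With Eq. (10), this gives

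$$
\ell\,\mathbb E\int_Jf^2dt\le C,\qquad\ell\,\mathbb E\int_J\mathbf 1_{|X|>a}f^2dt\to0. \tag{S4}
$$

The noise accumulated on $J$ tends to zero, so the first bound makes the paths $Z(s)=X(t_*+\ell s)$ tight in $C[-s_1,s_1]$. Since $V'(Z)=\lambda-f$, every limiting path satisfies $V'(Z(s))=V'(x_*(s))$.

This equation has three distinct continuous branches: $x_*$ and two stable branches. Each stable branch lies in $|x|>x_s$ and has nonzero displacement over $[-s_1,s_1]$. By the Cauchy-Schwarz inequality, following a stable branch with positive limiting probability would contradict the second bound in Eq. (S4). Hence $Z\to x_*$ uniformly in probability. The bound on the variance then gives uniform convergence of $\mu$.

### SM.3. Monotonic protocols

Here we prove Theorem 3. For a nondecreasing protocol, let $t_\lambda\in[0,T]$ be the time at which it passes the level $\lambda$. Then

$$w=-\int_{-\lambda_f}^{\lambda_f}\mu(t_\lambda)\,d\lambda.$$

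Fix $\lambda\in(-\lambda_f,\lambda_f)$ with $\lambda\ne\lambda_s$, and let $z(\lambda)$ be the leftmost root of $V'=\lambda$. Define $\phi$ by Eq. (S1) with this $z$ and with $U=V-\lambda x$. Since $U$ increases just to the right of $z$, we have $\phi(z+\eta)\ge e^{c/\varepsilon}$ for each small fixed $\eta>0$.

Before $t_\lambda$ the bias is at most $\lambda$, so $\phi(X_t)-t$ is a supermartingale until $X$ reaches $z+\eta$. The probability of reaching $z+\eta$ by time $t_\lambda$ is therefore at most $P(X_0>z)+Te^{-c/\varepsilon}$, which tends to zero. With the bound on the variance, this gives $\limsup\mu(t_\lambda)\le z(\lambda)$.

Comparison with the stationary process at $\lambda_f$ bounds $\mu$ above uniformly. Fatou's lemma and the symmetry $x_-(-\lambda)=-x_+(\lambda)$ now give

$$
\liminf w\ge-\int_{-\lambda_f}^{\lambda_f}z(\lambda)\,d\lambda=\int_0^{\lambda_s}[x_+(\lambda)-x_-(\lambda)]\,d\lambda .
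$$
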